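# The Computational Limit of Thompson Sampling for Learning Linear Quadratic Regulators without Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the best regret that a polynomial-time controller can guarantee when it learns a linear quadratic regulator (LQR) whose noise has independent coordinates with a known density that need not be log-concave. Up to factors polynomial in the dimension, the conditioning and $\log T$, the answer is
$$\Lambda(T)=\sup_{0<r\le1}\min\{Tr,\ 1/(rI_r)\},$$
where $I_r$ is the Fisher information of the noise after Gaussian smoothing at radius $r$. An annealed Langevin algorithm attains this regret with at most $\log_2T$ gradient steps. If learning with errors (LWE) is hard, no polynomial-time controller does better. The lower bound covers every Hölder continuous potential, however nonconvex. Exact Thompson sampling attains a different rate, which is optimal when computation is free. The two rates can be almost as far apart as possible. For a fixed potential within $\varepsilon$ of a quadratic, exact Thompson sampling has polylogarithmic regret, while no polynomial-time controller guarantees $T^{1/2-\varepsilon}$.

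## 1 Introduction

A controller that does not know its plant must perturb the plant to learn about it, and each perturbation has a cost. Thompson sampling (TS) balances the two by acting optimally for a model drawn from the posterior. Since the posterior uses the whole noise density, TS can exploit features of the noise that least squares ignores.

Drawing the sample is the difficult part. Kim, Kim, Park and Yang [1] use a preconditioned unadjusted Langevin algorithm (ULA) for this purpose when the noise is strongly log-concave, and they leave non-log-concave noise open. Behind that problem lies a broader question: how much of the performance of exact TS can any efficient method retain? We answer it with matching upper and lower bounds.

### 1.1 Related work

**Regret in LQR.** Regret $\tilde O(\sqrt T)$ is attained by optimism [2] and by certainty equivalence [3]. It is optimal under Gaussian noise [4]. Faster rates are known for structured or degenerate systems [5, 6], and bounded noise is known to speed up identification [7]. Our lower bounds use the perturbation direction of [4].

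**Thompson sampling.** Square-root regret for Gaussian LQR is established in [8, 9, 10]. Langevin-based TS for bandits is analyzed in [11]. Our treatment of exact TS follows the confidence-set approach of [12], with an $\ell_1$ pigeonhole lemma of the kind used in [13].

**Smoothing and computational gaps.** Smoothed scores and smoothed Fisher information were developed for location estimation in [14], which also discusses oscillating and spiked densities. The Hellinger modulus is a classical measure of statistical difficulty [15]. Gaps between iterative and optimal estimation appear in [16]. Statistical query lower bounds for regression under particular noise models are proved in [17, 18], and the planted regression problem of [18] is the static counterpart of our two-Gaussian example. The idea of reading an LWE sample as a real linear form known modulo a period comes from continuous LWE [19, 20, 21].

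**Comparison with [1].** We keep the preconditioned Langevin update and the use of input excitation. We apply the update to a sequence of smoothed potentials, because the posterior itself turns out to be intractable. For the noise considered in [1], both of our rates are of order $\sqrt T$. Our bounds contain logarithmic factors, which the bound stated there does not.

### 1.2 Contributions

1. Annealed Langevin sampling attains $\Lambda(T)$ for every sub-Gaussian noise density (Theorem 5.1).
2. Exact TS attains a rate $\Lambda^*(T)$ defined by the Hellinger modulus, and no policy improves on it. No shape condition is needed (Theorem 5.2).
3. Under LWE with polynomial modulus, no efficient policy improves on $\Lambda(T)$ (Theorem 5.3).

The third result is the main one. It applies to a prescribed noise density, which need not have any periodic structure. The reduction also runs in closed loop, where the regressors depend on the secret and are steered by the learner. To our knowledge, this is the first characterization of polynomial-time regret in LQR.

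| Noise | Exact TS | Best efficient policy |
|---|---|---|
| Fixed, finite Fisher information | $T^{1/2}$ | $T^{1/2}$ |
| Uniform | polylogarithmic | polylogarithmic |
| Two centered Gaussians, tuned to $T$ | at most $T^{3/8}$ | $T^{1/2}$ |
| Fixed, nearly quadratic potential (Corollary 5.4) | polylogarithmic | exceeds $T^{1/2-\varepsilon}$ infinitely often |

## 2 Preliminaries

### 2.1 Linear-quadratic regulators

Consider
$$x_{t+1}=Ax_t+Bu_t+w_t=\Theta z_t+w_t,\qquad x_1=0,$$
where $x_t\in\mathbb R^n$, $u_t\in\mathbb R^{n_u}$, $z_t=(x_t,u_t)\in\mathbb R^d$ and $\Theta=[A\ B]$. The stage cost is $x_t^\top Qx_t+u_t^\top Ru_t$ with $Q,R\succ0$. We write $|\cdot|$ for the Euclidean and spectral norms.

**Assumption 2.1.** The coordinates of all the $w_t$ are i.i.d. with a known density $p$ of mean zero and variance one, and $\int e^{y^2/M^2}p(y)\,dy\le2$.

For stabilizable $\Theta$, let $P(\Theta)$ be the stabilizing Riccati solution. The optimal gain is $K(\Theta)=-(R+B^\top PB)^{-1}B^\top PA$, and the optimal average cost is $J(\Theta)=\operatorname{tr}P(\Theta)$.

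**Assumption 2.2.** The true parameter $\Theta_*$ has a prior supported on a known compact convex set $\mathcal C$ of stabilizable systems. For some integer $\kappa\ge d$ and all $\Theta,\Theta'\in\mathcal C$,
$$|A+BK(\Theta')|\le1-1/\kappa .$$
Moreover, $Q^{\pm1}$, $R^{\pm1}$, $\Theta$, $P(\Theta)$, $K(\Theta)$ and the first two derivatives of $K$ have norm at most $\kappa$.

The displayed condition is the mutual stabilization assumption of [8].

Let $T\ge2$ and $L=\kappa\log(eT)$. Constants $C$ depend only on $M$ and on the exponent $\gamma$ introduced below. We write $a\lesssim b$ for $a\le L^Cb$. All assumptions persist when $\kappa$ is increased, so we take $\kappa$ larger than any constant that arises.

Suppose $u_t=K(\Theta_t)x_t+\sigma_t\nu_t$, where $\Theta_t\in\mathcal C$, $0\le\sigma_t\le1$ and $\nu_t$ is standard Gaussian. Then
$$|x_t|\le\sum_{s<t}(1-1/\kappa)^{t-1-s}(|w_s|+\kappa|\nu_s|).\tag{1}$$
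Hence $|x_t|$ has sub-Gaussian norm at most $C\kappa^{5/2}$.

### 2.2 Online learning of LQR

The Bayesian regret is
$$R(T)=\mathbb E\sum_{t\le T}\big(x_t^\top Qx_t+u_t^\top Ru_t-J(\Theta_*)\big).$$
Put $K_*=K(\Theta_*)$ and $D_\tau(\Theta)=\sum_{t\le\tau}|u_t-K(\Theta)x_t|^2$.

**Lemma 2.3.** Every policy satisfies $-2\kappa^4\le R(T)\le2\kappa^3\,\mathbb ED_T(\Theta_*)$. If $T\ge2\kappa^2$ and $\tau\le T/2$, then
$$R(T)\ge\mathbb ED_\tau(\Theta_*)/(2\kappa)-2\kappa^4 .$$

See Appendix A.1 for the proof. We call a policy *efficient* if it is computed by randomized circuits of size polynomial in $\kappa$ and $T$.

### 2.3 Thompson sampling

*Exact TS* uses episodes of length two. At each odd time $t$ it draws $\tilde\Theta_t$ from the posterior and applies the gain $K_t=K(\tilde\Theta_t)$ at times $t$ and $t+1$. It injects no excitation.

### 2.4 Two measures of the noise

Let $\varphi_r$ be the $\mathcal N(0,r^2)$ density. For nonnegative integrable functions, let $H(f,g)=\|\sqrt f-\sqrt g\|_2$. Recall that $H^2$ is jointly convex, homogeneous of degree one, and at most $\|f-g\|_1$. Define
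$$p_r=p*\varphi_r,\qquad\psi_r=-p_r'/p_r,\qquad I_r=\int\psi_r^2\,p_r,\qquad h(r)=\sup_{|v|\le r}H\big(p,p(\cdot-v)\big).$$
The two rates are
$$\Lambda(T)=\sup_{0<r\le1}r\min\Big\{T,\frac1{r^2I_r}\Big\},\qquad\Lambda^*(T)=\sup_{0<r\le1}r\min\Big\{T,\frac1{h(r)^2}\Big\}.$$
Detecting a shift of size $r$ takes about $h(r)^{-2}$ samples. It takes about $(r^2I_r)^{-1}$ samples if features of $p$ finer than $r$ are ignored.

For $r\le1$ we use the standard bounds
$$\tfrac12\le I_r\le r^{-2},\quad H\big(p_r,p_r(\cdot-v)\big)\le\tfrac12|v|\sqrt{I_r},\quad h(r)^2\ge r^2/5,\quad h(\lambda r)\le\lceil\lambda\rceil h(r).\tag{2}$$
The third follows from Cauchy–Schwarz applied to $r=\int(y-r/2)(p(y-r)-p(y))\,dy$. In particular, $1\le\Lambda(T)\le\sqrt{2T}$ and $\Lambda^*(T)\ge1/2$.

**Assumption 2.4.** For some $\gamma\in(0,1]$:

(a) $\|p-p(\cdot-v)\|_1\le M|v|^\gamma$ for all $v$;

(b) whenever $y_1\le y\le y_2\le y_1+1$,
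$$p(y)\ge\big(1-M(1+|y|)^M(y_2-y_1)^\gamma\big)\min\{p(y_1),p(y_2)\}.$$

Part (b) says that narrow valleys of $p$ are shallow. It does not limit the number of modes. Both parts hold if $-\log p$ is locally Hölder, with any exponent and a polynomially growing constant. They also hold for any bounded unimodal density multiplied by $e^{-U}$, where $U$ is bounded and Hölder.

### 2.5 Learning with errors

Let $\mathbf s\in\mathbb Z^m$ and $e_1,e_2,\ldots$ have independent $\mathcal N(0,m)$ entries rounded to integers. An LWE sample is $(\mathbf a_t,\langle\mathbf s,\mathbf a_t\rangle+e_t\bmod q)$, with $\mathbf a_t$ uniform in $\mathbb Z_q^m$.

**Assumption 2.5 (LWE).** For primes $m\le q\le\operatorname{poly}(m)$, polynomial-size circuits distinguish polynomially many LWE samples from uniform samples with advantage only $o(1)$.

This is the usual nonuniform assumption [22] in its short-secret form [23]. Only Theorem 5.3 and its consequences depend on it.

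## 3 Online Learning Algorithm

### 3.1 Preconditioned ULA on a smoothed potential

Let $\bar\psi_r$ be $\psi_r$ clipped to $[-L/r,L/r]$. The next lemma replaces strong convexity. It shows that the expected score is nearly linear within distance $r/L$ of the truth.

**Lemma 3.1.** For every $\rho\in[1/T,1]$ there is $r\in[\rho/2,\rho]$ such that, for $Y\sim p_r$ and $|v|\le r/L$,
$$\big|\mathbb E\bar\psi_r(Y+v)-I_rv\big|\le I_r\big(Lv^2/r+e^{-L}r\big),\qquad\mathbb E\bar\psi_r(Y+v)^2\le3I_r .$$

The proof, in Appendix A.2, finds $r$ among $O(\log T)$ explicit candidates.

Given the data of one episode, let $\mathbf P=\sum_tz_tz_t^\top$. One preconditioned ULA step of size $1/I_r$ on the smoothed potential is
$$\tilde\Theta^+=\tilde\Theta+\frac1{I_r}\sum_t\bar\psi_r\big(x_{t+1}+rZ_t-\tilde\Theta z_t\big)z_t^\top\mathbf P^{-1}+\sqrt{\frac2{I_r}}\,W\mathbf P^{-1/2}.\tag{3}$$
Here $\bar\psi_r$ acts coordinatewise, and $Z_t\in\mathbb R^n$ and $W\in\mathbb R^{n\times d}$ are fresh standard Gaussians. An update is skipped if $\mathbf P$ is singular.

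### 3.2 Algorithm

Let $\epsilon=L^{-C_*}$ for a sufficiently large constant $C_*$. Put $\rho_k=2^{-k}$ and $k_T=\lceil\log_2T\rceil$. Let $\Pi$ be the Frobenius projection onto $\mathcal C$.

**Algorithm 1 (annealed Langevin sampling).** Choose any $\tilde\Theta_0\in\mathcal C$. In episode $k=0,1,\ldots,k_T$, set $K_k=K(\Pi\tilde\Theta_k)$ and apply
$$u_t=K_kx_t+\sqrt{\rho_k}\,\nu_t,\qquad\nu_t\sim\mathcal N(0,I).$$

1. Episode $0$ lasts $T_0=\lceil\epsilon^{-4}\rceil$ steps. Let $\tilde\Theta_1$ be the least squares estimate from its data.
2. For $1\le k<k_T$, take $r_k$ from Lemma 3.1 with $\rho=\rho_k$. Episode $k$ lasts $T_k=\lceil\epsilon^{-4}/(r_k^2I_{r_k})\rceil$ steps. Obtain $\tilde\Theta_{k+1}$ from $\tilde\Theta_k$ by one step of (3) with $r=r_k$.
3. Episode $k_T$, if reached, lasts until time $T$.

Each observation is used once. The scalar functions $\bar\psi_{r_k}$ can be tabulated in advance, since the analysis tolerates an error of $\epsilon^2r_kI_{r_k}$ in them. The algorithm is therefore efficient whenever $\Pi$ is, for example when $\mathcal C$ is a box.

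## 4 Concentration and Indistinguishability

### 4.1 Concentration of approximate and exact samples

Define
$$G_k=\begin{bmatrix}I&0\\K_k&\sqrt{\rho_k}\,I\end{bmatrix},$$
so that $z_t=G_k(x_t,\nu_t)$ in episode $k$.

**Proposition 4.1.** Suppose Assumptions 2.1 and 2.2 hold, and fix $\Theta_*\in\mathcal C$. With probability at least $1-T^{-2}$, every episode $k\ge1$ of Algorithm 1 that starts by time $T$ satisfies
$$|(\Theta_*-\tilde\Theta_k)G_k|\le\epsilon\rho_k,\qquad|K_k-K_*|\le\sqrt{\rho_k}.$$

**Proposition 4.2.** Suppose Assumptions 2.1, 2.2 and 2.4(a) hold. With $\Phi_t=[I\ K_t^\top]^\top$, exact TS satisfies
$$\sum_{t\le T,\ t\text{ odd}}\mathbb E\big|(\Theta_*-\tilde\Theta_t)\Phi_t\big|\lesssim\Lambda^*(T).$$

These are proved in Appendices A.3 and A.4.

### 4.2 Simulating the noise from a residue

An LWE sample reveals a linear form $v$ only modulo a period $\delta$. The next result shows that this is enough to produce $v+w$ with $w\sim p$, provided the period is random.

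**Proposition 4.3.** Suppose Assumptions 2.1 and 2.4 hold. Let $N\ge C$ be an integer, let $e^{-N}\le r\le N^{-C}$, and put $\delta_0=N^2r$. There are a random period $\delta$ with $|\delta-\delta_0|\le Nr$ and probability densities $g(\cdot\mid\delta,\beta)$, $\beta\in\mathbb R/\mathbb Z$, such that:

1. for every $|v|\le N\delta_0$,
$$H\big(\mathbb E_\delta\,g(\cdot\mid\delta,v/\delta),\ p(\cdot-v)\big)^2\le N^Cr^2I_r;$$
2. for $\beta$ uniform and independent of $\delta$,
$$H\big(\mathbb E_{\delta,\beta}\,g(\cdot\mid\delta,\beta),\ p_r\big)^2\le N^Cr^2I_r;$$
3. $\|g(\cdot\mid\delta,\beta)-g(\cdot\mid\delta,\beta')\|_1\le N^C|\beta-\beta'|^\gamma$.

The construction, given in Appendix A.5, places the fine structure of $p$ at every value compatible with the residue. The true value stays fixed as $\delta$ varies. The other values move, so their contributions average out. The resulting error is governed by $r^2I_r$, which can be far smaller than $h(r)^2$.

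### 4.3 Confusable systems

The lower bounds require some uncertainty about the optimal gain.

**Assumption 4.4.** The first row of $\Theta_*$ is uniform on a cube of side at least $1/\kappa$, independently of the other rows. The first row of $P(\Theta)(A+BK(\Theta))$ has norm at least $1/\kappa$ on $\mathcal C$.

Two examples, both with $Q=I$ and $R=I$, are the following.

- In the *fully actuated family*, $\Theta_*$ is uniform on a cube around $[\frac12I\ \ I]$.
- In the *feedforward family*, $n_u=1$, rows $2,\ldots,n$ vanish, and the first row is uniform on a cube around $(\frac12,0,\ldots,0,1)$. This is a stable scalar plant with $n-1$ measured disturbances.

At both centers the Riccati equation is diagonal. The implicit function theorem then gives dimension-free bounds on a fixed neighborhood in the spectral norm. Thus cubes of side $1/(Cn)$ satisfy Assumptions 2.2 and 4.4 with $\kappa=O(n)$.

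**Proposition 4.5.** Suppose Assumptions 2.1, 2.2 and 4.4 hold, and let $r\le\kappa^{-C}$. Give the first noise coordinate the density $\tilde p\in\{p,p_r\}$, with Hellinger modulus $\tilde h$. If $\tau\ge\kappa$ and $\tau\tilde h(r)^2\le1/\kappa$, then every policy satisfies
$$\Pr\big(D_\tau(\Theta_*)\le\kappa^{-9}\tau r\big)\le0.6 .$$

See Appendix A.6 for the proof.

## 5 Regret Bounds

**Theorem 5.1.** Under Assumptions 2.1 and 2.2, Algorithm 1 satisfies $R(T)\lesssim\Lambda(T)$. The bound also holds for each fixed $\Theta_*\in\mathcal C$.

**Theorem 5.2.** Under Assumptions 2.1, 2.2 and 2.4(a), exact TS satisfies $R(T)\lesssim\Lambda^*(T)$. If Assumption 4.4 also holds, every policy satisfies
$$R(T)\ge\kappa^{-C}\Lambda^*(T)-\kappa^C .$$

Both theorems are proved in Appendix A.7. For the main result, let $\xi_t$ denote coordinates $2,\ldots,n$ of $x_t$.

**Theorem 5.3.** Assume LWE. Consider problems indexed by $n$ that satisfy Assumptions 2.1, 2.2, 2.4 and 4.4, with $M,\gamma$ fixed and with $\kappa,T$ polynomially bounded in $n$. The density $p$ may depend on $n$. Take any efficient policy, and suppose that at least one of the following holds:

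(i) $\max_{t\le T}|\xi_t|\le\kappa^3$ with probability $1-o(1)$;

(ii) $h(v)^2\le Mv$ for all $v>0$.

Then, for all large $n$,
$$R(T)\ge\kappa^{-C}\Lambda(T)-\kappa^C .$$
The exponent $C$ does not depend on the polynomials bounding $T$ and the running time.

The proof is in Appendix A.8. The two alternatives cover three situations.

- On the feedforward family, $\xi_t$ is pure noise, so (i) holds for **every** policy. Hence $\Lambda(T)$ is the optimal worst-case guarantee of efficient policies for every density satisfying Assumptions 2.1 and 2.4.
- On any family, (1) gives (i) for policies that apply gains from $K(\mathcal C)$ with at most unit Gaussian excitation. This includes approximate TS with any efficient sampler supported on $\mathcal C$.
- Densities of bounded variation satisfy (ii). For them the bound holds for every efficient policy on every family, even with full actuation.

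**Corollary 5.4.** For every $\varepsilon\in(0,1/2)$ there is a fixed density, whose potential is uniformly within $\varepsilon$ of a quadratic, with the following properties.

1. Exact TS has regret at most $(\kappa\log eT)^{C}$ for all $T$, on every problem satisfying Assumption 2.2.
2. Under LWE, no efficient policy has regret at most $\operatorname{poly}(n)\,T^{1/2-\varepsilon}$ for all $n$ and $T$ on the feedforward family.

Appendix C constructs this density and treats the two-Gaussian example.

## 6 Concluding Remarks

Without log-concavity, Langevin sampling cannot in general reproduce exact TS, and under LWE neither can any other efficient method. Annealing the noise recovers everything that is efficiently attainable, up to the polynomial factors in our bounds.

We have not optimized those factors. We also assume independent noise coordinates and mutual stabilization. The main question left open is whether Assumption 2.4(b) can be removed from Theorem 5.3. Its main role is to keep the simulated density in Proposition 4.3 nonnegative.

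## Appendix A Proofs

### A.1 Proof of Lemma 2.3

We may assume that the expected cost is finite. Let
$$a_t=\mathbb E\,x_t^\top P(\Theta_*)x_t,\qquad S_t=\mathbb E\sum_{s\le t}(u_s-K_*x_s)^\top(R+B^\top PB)(u_s-K_*x_s).$$
The Bellman equation gives $R(t)=S_t-a_{t+1}$, which proves the upper bound.

Since $J\le\kappa^2$, for $t>\tau$ we have
$$R(t)-R(t-1)\ge a_t/\kappa^2-\kappa^2\ge(S_\tau-R(t-1))/\kappa^2-\kappa^2 .$$
Thus $y_t=S_\tau-\kappa^4-R(t)$ satisfies $y_t\le(1-\kappa^{-2})y_{t-1}$, and $y_\tau\le S_\tau+\tau\kappa^2$. For $T\ge2\kappa^2$ it follows that
$$y_T\le e^{-T/(2\kappa^2)}(S_\tau+T\kappa^2/2)\le S_\tau/2+\kappa^4 .$$
Finally, $S_\tau\ge\mathbb ED_\tau(\Theta_*)/\kappa$. For $T<2\kappa^2$, use $R(T)\ge-T\kappa^2$. ∎

### A.2 Proof of Lemma 3.1

Let $n_0=\lceil\log_2(8T^2)\rceil\le L$. Take $n_0+1$ radii whose squares are equally spaced from $\rho^2/4$ to $\rho^2$. By (2), $I_{\rho/2}/I_\rho\le8T^2$, so some consecutive pair $r'<r$ has $I_{r'}\le2I_r$.

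Put $s^2=r^2-r'^2\ge3r^2/(4L)$. Write $Y=Y'+sZ$, with $Y'\sim p_{r'}$ and $Z$ an independent standard Gaussian. Since $p_r''=p_{r'}'*\varphi_s'$,
$$(p_r''/p_r)(Y)=\mathbb E[\psi_{r'}(Y')Z/s\mid Y].$$
Jensen's inequality gives $\int(p_r'')^2/p_r\le I_{r'}/s^2\le3LI_r/r^2$.

For $|v|\le r/L$, the triangle inequality in $L^2$ and (2) give
$$\big(\mathbb E\bar\psi_r(Y+v)^2\big)^{1/2}\le\sqrt{I_r}+\frac LrH\big(p_r,p_r(\cdot-v)\big)\le\tfrac32\sqrt{I_r}.$$
This proves the second claim.

Let $F(v)=\int\bar\psi_r(y)p_r(y-v)\,dy$. By Cauchy–Schwarz, $|F''(v)|\le\frac32\sqrt{3L}\,I_r/r$ on the same range. Without clipping we would have $F(0)=0$ and $F'(0)=I_r$. The variable $r\psi_r(Y)$ is a conditional expectation of a standard Gaussian, so it is $1$-sub-Gaussian. Clipping therefore gives
$$|F(0)|\le Ce^{-L^2/4}/r,\qquad|F'(0)-I_r|\le Ce^{-L^2/4}/r^2 .$$
Taylor's theorem, together with $r\ge1/(2T)$ and $I_r\ge1/2$, proves the first claim. ∎

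### A.3 Proof of Proposition 4.1

Implied exponents in this proof do not depend on $C_*$. Each probabilistic estimate is taken with failure probability $(LT)^{-C}$, so that a union bound covers all entries and all episodes completed by time $T$.

Let $\zeta_t=(x_t,\nu_t)$, and let $V_k=\sum\zeta_t\zeta_t^\top$ over episode $k$. By (1), $\max_t|\zeta_t|\lesssim1$. For $t\ge2$, the conditional second moment of $\zeta_t$, given everything before $w_{t-1}$, is at least $I$. Burkholder's inequality with moment of order $\log(LT)$ bounds the martingale part of $V_k$ by $L^C\sqrt{T_k}$. Since $T_k\ge\epsilon^{-4}$,
$$V_k\succeq\tfrac12T_kI .$$

Write $\Delta_k=\Theta_*-\tilde\Theta_k$. We claim that
$$|\Delta_{k+1}G_k|\lesssim\epsilon^2\rho_k\tag{4}$$
for $k=0$, and for every $k\ge1$ with $|\Delta_kG_k|\le\epsilon\rho_k$.

For $k=0$ we have $\Delta_1G_0=-\sum w_t\zeta_t^\top V_0^{-1}$, and Burkholder's inequality gives (4).

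For $k\ge1$, put $r=r_k$, $v_t=\Delta_kG_k\zeta_t$ and $Y_t=w_t+rZ_t$. Since $\mathbf P=G_kV_kG_k^\top$, the update (3) gives
$$\Delta_{k+1}G_k=-\sum_t\big(I_r^{-1}\bar\psi_r(Y_t+v_t)-v_t\big)\zeta_t^\top V_k^{-1}-\sqrt{2/I_r}\,W\mathbf P^{-1/2}G_k .$$
Here $|v_t|\lesssim\epsilon r$, so Lemma 3.1 applies. There are three contributions.

- The conditional mean of each bracket is $\lesssim\epsilon^2r$. These means contribute $\lesssim\epsilon^2r$.
- Apply Freedman's inequality to the centered terms, stopped when $|\zeta_t|$ exceeds its bound. They contribute $\lesssim(T_kI_r)^{-1/2}+(rT_kI_r)^{-1}\le2\epsilon^2r$.
- Since $|\mathbf P^{-1/2}G_k|^2=|V_k^{-1}|$, the Gaussian term is $\lesssim(T_kI_r)^{-1/2}\le\epsilon^2r$.

This proves (4).

We now argue by induction on $k$. Projection is nonexpansive and $|G_k^{-1}|\lesssim\rho_k^{-1/2}$, so (4) yields $|K_{k+1}-K_*|\lesssim\epsilon^2\sqrt{\rho_k}$. Consequently,
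$$|G_k^{-1}G_{k+1}|\le1+|K_{k+1}-K_k|/\sqrt{\rho_k}\lesssim1,$$
and $|\Delta_{k+1}G_{k+1}|\lesssim\epsilon^2\rho_k$. For large $C_*$, these bounds give both assertions at $k+1$. ∎

### A.4 Proof of Proposition 4.2

Write $H(v)=H(p,p(\cdot-v))$. This function is even and subadditive.

*Step 1: averaging over the noise.* We claim that, for all $c\in\mathbb R$ and $b\in\mathbb R^n$,
$$h(|b|_\infty)^2\le C\,\mathbb EH(c+b^\top w_t)^2 .\tag{5}$$
By conditioning on the other coordinates, we may take $b$ scalar. Assumption 2.4(a) gives a constant $u_0>0$ such that $\int\min\{p(y),p(y+u)\}\,dy\ge1/2$ for $|u|\le u_0$. Integrate
$$H(bu)^2\le2H(c+by)^2+2H(c+b(y+u))^2$$
against this minimum. The result is $h(|b|u_0)^2\le8\,\mathbb EH(c+bw)^2$, and subadditivity gives (5).

*Step 2: a reference estimator.* Take a net $\mathcal N\subset\mathcal C$ of mesh $(LT)^{-C}$, so that $\log|\mathcal N|\lesssim1$. Let $\Theta^\circ\in\mathcal N$ be nearest to $\Theta_*$. By Assumption 2.4(a) and (1), the trajectory laws under $\Theta_*$ and $\Theta^\circ$ are within $T^{-3}$ in total variation. We work under $\Theta^\circ$.

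For $\Theta\in\mathcal N$, let $\ell_t(\Theta)$ be its likelihood ratio against $\Theta^\circ$ at time $t$, and put $H_{s,i}=H(((\Theta-\Theta^\circ)z_s)_i)$. Then
$$\sqrt{\ell_t(\Theta)}\,\exp\Big(\tfrac12\sum_{s<t}\sum_iH_{s,i}^2\Big)$$
is a nonnegative supermartingale. Let $\hat\Theta_t$ maximize the likelihood over $\mathcal N$. Ville's inequality and a union bound give $\sum_{s<t}H_{s,i}^2\lesssim1$ at $\Theta=\hat\Theta_t$.

The variables $H_{s,i}^2$ lie in $[0,2]$. The multiplicative martingale Chernoff bound, applied uniformly over $\mathcal N$, therefore gives the same bound for the sum over odd $s<t$ of the conditional means of $H_{s+1,i}^2$.

For odd $s$ we have $z_{s+1}=\Phi_s(\Theta^\circ z_s+w_s)$, and $\Phi_s$ is chosen before $w_s$. Hence (5) applies to these conditional means. The definition of $\Lambda^*$ gives $r\lesssim\Lambda^*(T)(h(r)^2+1/T)$ whenever $r\lesssim1$. Returning to $\Theta_*$, we obtain
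$$\sum_{s<t,\ s\text{ odd}}|(\hat\Theta_t-\Theta_*)\Phi_s|\lesssim\Lambda^*(T)\tag{6}$$
with probability at least $1-3T^{-3}$.

*Step 3: the posterior sample.* Given the history, $\tilde\Theta_t$ and $\Theta_*$ have the same law. Thus (6) also holds with $\tilde\Theta_t$ in place of $\Theta_*$. With probability at least $1-6T^{-2}$, every odd $t\le T$ therefore satisfies
$$\sum_{s<t,\ s\text{ odd}}|(\Theta_*-\tilde\Theta_t)\Phi_s|\lesssim\Lambda^*(T).$$
Apply Lemma B.2 to each row of $\Theta_*-\tilde\Theta_t$ and each column of $\Phi_t$. The exceptional event contributes $\lesssim1$. ∎

### A.5 Proof of Proposition 4.3

Put $\iota=r^2I_r\ge e^{-2N}/2$ and $\ell=Nr$. Write $f\approx f'$ when $H(f,f')^2\le N^C\iota$. By (2), $p_r(\cdot-c)\approx p_r$ whenever $|c|\le N^Cr$.

For $s\in\{r,2r\}$, let $\bar\varphi_s$ be $\varphi_s$ conditioned on $[-\ell,\ell]$. Then $\|\bar\varphi_s-\varphi_s\|_1\le4e^{-N^2/8}\le\iota$.

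*Step 1: a common floor.* Define
$$f_c=\max\big\{p(\cdot-c),\ (1-\tfrac1{20N})p_r\big\}.$$
We claim that
$$f_c\approx p(\cdot-c)\qquad\text{for }|c|\le3N\delta_0 .\tag{7}$$

Let $\bar p=p*\bar\varphi_r$, so that $\bar p\approx p_r$. The numbers $\bar p(y-\ell)$ and $\bar p(y+\ell)$ are averages of $p$ over $[y-2\ell,y]$ and $[y,y+2\ell]$. Since $r\le N^{-C}$, Assumption 2.4(b) gives
$$p(y)\ge(1-\tfrac1{20N})\min_\pm\bar p(y\pm\ell)\qquad\text{for }|y|\le N .$$
Therefore, when $|y-c|\le N$,
$$0\le\sqrt{f_c(y)}-\sqrt{p(y-c)}\le\max_\pm\big|\sqrt{p_r(y)}-\sqrt{\bar p(y-c\pm\ell)}\big|.$$
The right side has squared $L^2$ norm at most $N^C\iota$. On the remaining set the difference is at most $\sqrt{p_r(y)}$, and $p_r$ gives that set mass at most $Ce^{-N^2/C}\le\iota$. This proves (7).

*Step 2: the kernel.* Let $\delta-\delta_0$ have density $\bar\varphi_{2r}$, and put
$$\chi=\mathbf 1_{[-2N\delta_0,\,2N\delta_0]}*\bar\varphi_{2r}.$$
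Then $\chi=1$ on $[-N\delta_0,N\delta_0]$, and $\chi$ is $(1/r)$-Lipschitz. Its support contains at most $5N$ points of any coset of $\delta\mathbb Z$. Set
$$\tilde g(\cdot\mid\delta,\beta)=p_r+\sum_{c\in\delta(\beta+\mathbb Z)}\chi(c)(f_c-p_r).$$
Each summand is at least $-p_r/(20N)$, so $\tilde g\ge\frac34p_r$. By (7), $0\le\int f_c-1\le N^C\sqrt\iota$. Hence $1\le\int\tilde g\le1+N^C\sqrt\iota$, and the density $g=\tilde g/\int\tilde g$ satisfies $g\approx\tilde g$.

Part 3 follows from the Lipschitz bound on $\chi$ and from $\|f_c-f_{c'}\|_1\le M|c-c'|^\gamma$. By convexity, it suffices to prove parts 1 and 2 for $\tilde g$.

*Step 3: averaging the false candidates.* In part 1 we have $\mathbb E\tilde g=f_v+\Xi$, and in part 2 we have $\mathbb E\tilde g=p_r+\Xi$. Here $\Xi=\int(f_c-p_r)\,\mu(dc)$, where, respectively,
$$\mu=\chi\cdot\sum_{0<|j|\le5N}\operatorname{Law}(v+j\delta),\qquad\mu(dc)=\mathbb E[1/\delta]\,\chi(c)\,dc .$$
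In both cases the mass $|\mu|$ is at most $5N$, so $\Xi\ge-p_r/4$.

Replace $\bar\varphi_{2r}$ by $\varphi_{2r}$ in $\chi$ and in the laws of $v+j\delta$. This changes $\mu$ by at most $CN\iota$ in total variation. A product of two Gaussian densities with variances at least $4r^2$ is a multiple of a Gaussian density with variance at least $2r^2$. The modified measure therefore has the form $\mu'*\varphi_r$, with $\mu'\ge0$ and $\int c^2\,d\mu'\le N^Cr^2$. Convexity, (7) and (2) now give
$$\int f_c\,\mu(dc)\approx p*\mu\approx p_r*\mu'\approx|\mu'|\,p_r\approx|\mu|\,p_r .$$
In other words, $|\mu|p_r+\Xi\approx|\mu|p_r$.

*Step 4: changing the base density.* At each point, the quantity
$$\big|\sqrt{a+\Xi}-\sqrt a\big|=\frac{|\Xi|}{\sqrt{a+\Xi}+\sqrt a}$$
is nonincreasing in $a$. Hence $5Np_r+\Xi\approx5Np_r$.

For $\lambda\ge1$ and $a+\Xi\ge0$,
$$\sqrt{\lambda a+\Xi}+\sqrt{\lambda a}\le2\sqrt\lambda\,\big(\sqrt{a+\Xi}+\sqrt a\big).$$
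Taking $a=p_r/2$ and $\lambda=10N$ gives $p_r/2+\Xi\approx p_r/2$. Both $f_v$ and $p_r$ are at least $p_r/2$. Monotonicity therefore yields $f_v+\Xi\approx f_v\approx p(\cdot-v)$ and $p_r+\Xi\approx p_r$. ∎

### A.6 Proof of Proposition 4.5

Here $o(1)$ refers to $\kappa\to\infty$. Let $\mathbb Q_\Theta$ be the trajectory law under $\Theta$, and put $\mathcal E(\Theta)=\{D_\tau(\Theta)\le\kappa^{-9}\tau r\}$. Let $E$ be the $n\times n_u$ matrix whose only nonzero entry is $E_{11}=1$. Following [4], set
$$\Theta'=\Theta+\sqrt r\,E\,[-K(\Theta)\ \ I].$$

The displacement affects only the first row. Its size and Lipschitz constant are at most $2\kappa\sqrt r$. By a change of variables, if $\Theta$ follows the prior, then the law of $\Theta'$ is within $o(1)$ of the prior. We may thus discard the cases in which $\Theta'\notin\mathcal C$.

The conditional means under $\Theta$ and $\Theta'$ differ only in the first coordinate, by at most $\sqrt r\,|u_t-K(\Theta)x_t|$. By subadditivity, the conditional squared Hellinger distance is at most
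$$2\tilde h(r)^2\big(1+|u_t-K(\Theta)x_t|^2/r\big).$$
On $\mathcal E(\Theta)$ these terms sum to at most $4/\kappa$. Lemma B.1 gives
$$\mathbb Q_\Theta(\mathcal E(\Theta))\le\mathbb Q_{\Theta'}(\mathcal E(\Theta))+o(1).\tag{8}$$

Next we separate the two gains. Along the chosen direction, $\dot A+\dot BK=0$. Differentiating the Riccati equation gives $\dot P=(A+BK)^\top\dot P(A+BK)$, so $\dot P=0$. Differentiating $RK+B^\top P(A+BK)=0$ then gives
$$\dot K=-(R+B^\top PB)^{-1}E^\top P(A+BK).$$
Thus $|\dot K|\ge1/(2\kappa^4)$. The bound on second derivatives yields $|K(\Theta')-K(\Theta)|\ge\sqrt r/(4\kappa^4)$.

Let $e$ be a top right singular vector of this difference. On $\mathcal E(\Theta)\cap\mathcal E(\Theta')$,
$$\sum_{t\le\tau}\langle e,x_t\rangle^2\le64\tau/\kappa .$$
For $t\ge2$, the Paley–Zygmund inequality applied to $w_{t-1}$ shows that $\langle e,x_t\rangle^2\ge1/2$ with conditional probability at least $1/C$. By Azuma's inequality, the intersection therefore has probability $o(1)$.

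Together with (8), this gives $\mathbb Q_\Theta(\mathcal E(\Theta))+\mathbb Q_{\Theta'}(\mathcal E(\Theta'))\le1+o(1)$. Average over the prior. ∎

### A.7 Proofs of Theorems 5.1 and 5.2

*Theorem 5.1.* Intersect the event of Proposition 4.1 with the event that all $|x_t|,|\nu_t|\lesssim1$. On the intersection, $|u_t-K_*x_t|^2\lesssim\rho_k$ throughout episode $k$. An episode with $1\le k<k_T$ thus contributes to $D_T(\Theta_*)$ an amount
$$\lesssim\rho_k\min\{T,T_k\}\lesssim r_k\min\{T,1/(r_k^2I_{r_k})\}\le\Lambda(T).$$
Episodes $0$ and $k_T$ contribute $\lesssim1$. The complementary event has probability at most $2T^{-2}$, so it contributes $\lesssim1$ by (1) and Cauchy–Schwarz. Sum over the episodes and apply Lemma 2.3. ∎

*Theorem 5.2, upper bound.* Let $J(\Theta,K)$ be the average cost of the gain $K$ on the system $\Theta$. The stationary covariance is at least $I$, so the Bellman equation gives
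$$|K_t-K_*|^2\le\kappa\big(J(\Theta_*,K_t)-J(\Theta_*)\big).$$
Posterior sampling gives $\mathbb EJ(\Theta_*)=\mathbb EJ(\tilde\Theta_t,K_t)$. With $F=A+BK$, we have
$$J(\Theta,K)=\sum_{i\ge0}\operatorname{tr}\big((F^i)^\top(Q+K^\top RK)F^i\big),$$
which is $\kappa^C$-Lipschitz in $F$ on $\{|F|\le1-1/\kappa\}$. Hence
$$\mathbb E|K_t-K_*|^2\lesssim\mathbb E|(\Theta_*-\tilde\Theta_t)\Phi_t| .$$
By Lemma 2.3 and (1), $R(T)\lesssim1+\sum_{t\text{ odd}}\mathbb E|K_t-K_*|^2$. Now apply Proposition 4.2.

*Theorem 5.2, lower bound.* By Lemma 2.3, we may assume $\Lambda^*(T)\ge\kappa^{C_1}$ for a large constant $C_1$. Choose $r$ attaining at least half the supremum. By (2), $r\le10\kappa^{-C_1}$. Proposition 4.5, with $\tilde p=p$ and $\tau=\lfloor\kappa^{-1}\min\{T,h(r)^{-2}\}\rfloor$, gives
$$\mathbb ED_\tau(\Theta_*)\ge0.4\,\kappa^{-9}\tau r\ge\kappa^{-11}\Lambda^*(T).$$
Lemma 2.3 completes the proof. ∎

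### A.8 Proof of Theorem 5.3

Choose $r$ attaining at least half the supremum in $\Lambda(T)$. Put
$$\iota=r^2I_r,\qquad\tau=\big\lfloor\kappa^{-C_0}\min\{T,1/\iota\}\big\rfloor,$$
where $C_0$ is a large constant. By Lemma 2.3, we may assume $\Lambda(T)\ge\kappa^{C_1}$, with $C_1$ much larger than $C_0$. Then
$$1/T\le r\le4\kappa^{-C_1},\qquad\tau\iota\le\kappa^{-C_0},\qquad\tau r\ge\kappa^{-C_0}\Lambda(T)/4 .$$
By Lemma 2.3 again, it suffices to rule out
$$\mathbb ED_\tau(\Theta_*)\le\kappa^{-11}\tau r\tag{9}$$
for infinitely many $n$. We turn a policy satisfying (9) into an LWE distinguisher.

*Step 1: the distinguisher.* Let $m=\lfloor\sqrt{n-1}\rfloor$, and choose $m$ disjoint blocks of $m$ coordinates among $2,\ldots,n$. Apply Proposition 4.3 with $N=\kappa^5$. Let $q$ be a polynomially bounded prime, so large that $TN^C(2m^2/q)^\gamma\to0$. By Lemma B.3, $p\ge\alpha$ on some interval $[y_0,y_0+\alpha]$, where $\alpha>0$ is a constant.

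The distinguisher draws $\Theta$ from the prior and runs the policy for $\tau$ steps on simulated states. It accepts if
$$\mathcal E(\Theta)=\{D_\tau(\Theta)\le\kappa^{-9}\tau r\}$$
occurs.

To generate $\xi_t$ for $t\ge2$, it takes a fresh input sample $(\mathbf a_t,b_t)$ and a fresh period $\delta_t$. It sets
$$\varpi_t=\frac{\alpha\delta_t}{2\delta_0}\in[\alpha/4,\alpha],\qquad\tilde{\mathbf a}_t=\frac{\mathbf a_t+U_t}q,$$
with $U_t$ uniform on $[0,1)^m$.

Write $p$ as a mixture that gives weight $\alpha\varpi_t$ to the uniform law on $[y_0,y_0+\varpi_t)$. The distinguisher draws the mixture component of each noise coordinate $2,\ldots,n$. In each block it reserves the first coordinate assigned to the uniform component, and samples all other coordinates normally. It then sets the reserved noise value so that the sum $X_{t,i}$ of the *state* coordinates in block $i$ satisfies
$$X_{t,i}/\varpi_t\equiv\tilde{\mathbf a}_{t,i}\pmod1.\tag{10}$$
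This is possible because it knows the conditional mean of $\xi_t$, which is given by rows $2,\ldots,n$ of $\Theta z_{t-1}$. A block with no reserved coordinate is sampled freely. The probability that this ever happens is at most $Tm(1-\alpha^2/4)^m=o(1)$.

Since $\tilde{\mathbf a}_t$ is uniform, these noise coordinates are exactly i.i.d. with density $p$, for every past and every value of $\delta_t$. In particular, $\delta_t$ is independent of everything the policy has seen when it chooses $u_t$.

The first coordinate of the next state is set to $(\Theta z_t)_1+y_t$, where
$$y_t\sim g(\cdot\mid\delta_t,b_t/q)\quad\text{if }t\ge2\text{ and }|\xi_t|\le\kappa^3,$$
and $y_t\sim p_r$ otherwise.

*Step 2: uniform input.* In this case $b_t$ is independent of $\mathbf a_t$. By Proposition 4.3(3), replacing every $b_t/q$ by a continuous uniform variable costs $o(1)$ in total variation. By Proposition 4.3(2) and Lemma B.1, the simulation is then within $\sqrt{\tau N^C\iota}=o(1)$ of the system $\Theta$ whose first noise coordinate has density $p_r$.

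For that density, $\tilde h(r)^2\le\iota/4$. Proposition 4.5 shows that the acceptance probability is at most $0.6+o(1)$.

*Step 3: LWE input.* With probability $1-o(1)$, all entries of $\mathbf s$ and all errors have magnitude at most $m$. Let $S\in\mathbb R^{n\times d}$ vanish except in its first row, where it equals $2\delta_0\mathbf s_i/\alpha$ on block $i$. Then $|S|\le\kappa^Cr$.

Put $v_t=(Sz_t)_1$. By (10),
$$v_t/\delta_t\equiv\langle\mathbf s,\tilde{\mathbf a}_t\rangle\pmod1,$$
and this is within $2m^2/q$ of $b_t/q$. At a cost of $o(1)$, we may therefore replace $b_t/q$ by $v_t/\delta_t$. Note also that $|\xi_t|\le\kappa^3$ implies $|v_t|\le N\delta_0$.

Fix $\Theta$ and $\mathbf s$. We compare the simulation with the true system $\Theta_*=\Theta+S$ driven by noise $p$. Let $\mathcal B=\{t\le\tau:|\xi_t|>\kappa^3\}$. By Proposition 4.3(1) and (2), the conditional squared Hellinger distances sum to at most
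$$Mr^\gamma+\kappa^C\tau\iota+\sum_{t\in\mathcal B}\big(2H(p,p_r)^2+\kappa^C\iota|x_t|^2\big).\tag{11}$$
The first term accounts for $t=1$.

We bound (11) under the true system. Since $S$ is small and independent of $\Theta$, the law of $\Theta+S$ is within $o(1)$ of the prior. By (9) and Markov's inequality, with probability $1-o(1)$,
$$\Theta_*\in\mathcal C,\qquad D_\tau(\Theta_*)\le\kappa^{-10}\tau r,\qquad\max_t|w_t|\le n .$$
Write the dynamics as
$$x_{t+1}=(A_*+B_*K_*)x_t+B_*(u_t-K_*x_t)+w_t .$$
Split $x_t=x_t'+x_t''$ into the responses to the noise and to the input deviations. On the event above,
$$|x_t'|\le\kappa^2,\qquad\sum_{t\le\tau}|x_t''|^2\le\kappa^4D_\tau(\Theta_*)\le\tau r .$$
Hence $|\mathcal B|\le\tau r$ and $\sum_{t\le\tau}|x_t|^2\le4\kappa^4\tau$.

Under (i), $\mathcal B$ is empty with probability $1-o(1)$. Under (ii), convexity gives $H(p,p_r)^2\le Mr$, so
$$|\mathcal B|\,H(p,p_r)^2\le M\tau r^2\le2M\tau\iota .$$
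In either case, (11) is at most $Mr^\gamma+\kappa^C\tau\iota=o(1)$. On the same event,
$$D_\tau(\Theta)\le2D_\tau(\Theta_*)+2\kappa^2|S|^2\sum_{t\le\tau}|x_t|^2\le2\kappa^{-10}\tau r+\kappa^C\tau r^2\le\kappa^{-9}\tau r .$$
Lemma B.1 transfers this event to the simulation. The acceptance probability is therefore $1-o(1)$.

*Step 4: finite precision.* Every density sampled above has a polynomially bounded second moment and is Hölder in $L^1$ under translation, with a polynomially bounded constant. The dependence of $g$ on $(\delta,\beta)$ is Hölder in the same sense. These densities can thus be sampled to any inverse-polynomial accuracy in total variation from histograms of polynomial size, which we include in the circuit.

Rounding the arithmetic to polynomially many bits changes each transition law negligibly, by the same continuity. By averaging, we may also fix $\Theta$ and include it and $K(\Theta)$ in the circuit.

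We obtain polynomial-size distinguishers with advantage $0.4-o(1)$ for infinitely many $m$. This contradicts Assumption 2.5. ∎

## Appendix B Lemmas

**Lemma B.1.** Let $\mathbb P$ and $\mathbb Q$ be two trajectory laws under the same policy. Let $H_t$ be the Hellinger distance between their conditional laws of $x_{t+1}$. If $\mathcal E\subset\{\sum_tH_t^2\le\Gamma\}$, then $|\mathbb P(\mathcal E)-\mathbb Q(\mathcal E)|\le\sqrt\Gamma$.

*Proof.* We may assume $\Gamma\le1$. Modify $\mathbb Q$ to use the transitions of $\mathbb P$ from the first time at which the running sum would exceed $\Gamma$. This does not change $\mathbb Q(\mathcal E)$, and the sum is now at most $\Gamma$ on every path.

The one-step Hellinger affinity is $1-H_t^2/2$. Backward induction, using $(1-a)(1-b)\ge1-a-b$, shows that the affinity of the two trajectory laws is at least $1-\Gamma/2$. Their Hellinger distance, and hence their total variation distance, is at most $\sqrt\Gamma$. ∎

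**Lemma B.2.** Let $a_t,\phi_t\in\mathbb R^d$ for $t\le T$, with $|\phi_t|\le F$. Suppose that $|a_t|_1$, $|a_t^\top\phi_t|$ and $\sum_{s<t}|a_t^\top\phi_s|$ are all at most $\Gamma$. Then
$$\sum_t|a_t^\top\phi_t|\le4\Gamma d\log(1+TF).$$

*Proof.* Consider the symmetric convex body $\mathcal Z_t=[-1,1]^d+\sum_{s<t}[-\phi_s,\phi_s]$, and let $\lambda_t$ be the norm of $\phi_t$ with unit ball $\mathcal Z_t$. The support function of $\mathcal Z_t$ at $a_t$ is at most $2\Gamma$. Hence
$$|a_t^\top\phi_t|\le2\Gamma\min\{1,\lambda_t\}\le4\Gamma\log(1+\lambda_t).$$
Every chord of $\mathcal Z_t$ parallel to $\phi_t\ne0$ has length at most $2|\phi_t|/\lambda_t$, and it gains $2|\phi_t|$ in $\mathcal Z_{t+1}$. Thus $\operatorname{vol}\mathcal Z_{t+1}\ge(1+\lambda_t)\operatorname{vol}\mathcal Z_t$. Finally, $\mathcal Z_{T+1}\subset(1+TF)\mathcal Z_1$. ∎

**Lemma B.3.** Under Assumptions 2.1 and 2.4, there is $\alpha=\alpha(M,\gamma)>0$ such that $p\ge\alpha$ on an interval of length $\alpha$.

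*Proof.* The set $\{|y|\le2:p(y)>1/16\}$ has probability at least $1/2$. Divide $[-2,2]$ into $C$ intervals, each so short that the factor in Assumption 2.4(b) is at least $1/2$. One of them meets the set in a part of probability at least $1/(2C)$.

By Assumption 2.4(a), an interval of length $v$ has probability at most $Mv^\gamma$. The diameter of this part is therefore bounded below by a constant. Between any two of its points, $p\ge1/32$. ∎

## Appendix C Examples

### C.1 Proof of Corollary 5.4

Fix an integer $a>2/\varepsilon$ and put $\gamma=1/(a+1)$. Let $\omega_{j+1}=\omega_j^a$, with $\omega_1$ so large that $\sum_j\omega_j^{-\gamma}\le\varepsilon/2$. Define
$$p(y)\propto\varphi_1(y)\Big(1+\sum_{j\ge1}\omega_j^{-\gamma}\cos\omega_jy\Big).$$
A fixed dilation makes the variance one and affects only the constants below. The lacunary series is $\gamma$-Hölder, so Assumptions 2.1 and 2.4 hold. The potential is within $\varepsilon$ of a quadratic.

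*The rate $\Lambda^*$.* The Gaussian has a positive Fourier transform, so $\mathbb E\cos\omega_jw\ge\omega_j^{-\gamma}/3$. Testing $p(\cdot-v)-p$ against $\sin\omega_jy$ gives
$$h(r)\ge C^{-1}\omega_j^{-\gamma}\min\{1,\omega_jr\}.$$
For $1/\omega_{j+1}\le r\le1/\omega_j$, multiply the bounds for $j$ and $j+1$:
$$h(r)^2\ge C^{-1}r\,\omega_j^{1-\gamma-a\gamma}=r/C .$$
For $r\ge1/\omega_1$, $h(r)$ is bounded below. Thus $\Lambda^*(T)\le C$ for all $T$, and Theorem 5.2 gives part 1.

*The rate $\Lambda$.* With $s^2=1+r^2$,
$$p_r(y)\propto\varphi_s(y)\Big(1+\sum_i\omega_i^{-\gamma}e^{-\omega_i^2r^2/(2s^2)}\cos(\omega_iy/s^2)\Big).$$
Hence $|\psi_r(y)|\le|y|+2\sum_i\omega_ie^{-\omega_i^2r^2/4}$. At $r=(\log\omega_{j+1})/\omega_{j+1}$ this gives $I_r\le C\omega_j^2$. For $T=\lceil\omega_{j+1}^2\rceil$ and large $j$,
$$\Lambda(T)\ge\frac{\omega_{j+1}^{1-2/a}}{C\log\omega_{j+1}}\ge T^{1/2-\varepsilon/2}.$$
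Apply Theorem 5.3 to the feedforward family along these horizons, with $n=\lceil T^\vartheta\rceil$. For any given polynomial, a sufficiently small fixed $\vartheta>0$ makes the lower bound exceed $\operatorname{poly}(n)\,T^{1/2-\varepsilon}$. ∎

### C.2 Gaussian mixture noise

Let $\eta=T^{-3/4}$ with $T$ large, and let
$$p=(1-\eta)\varphi_\sigma+\eta\varphi_\eta,$$
where $\sigma$ normalizes the variance. This density is unimodal and uniformly bounded. It therefore satisfies Assumption 2.4 and condition (ii) of Theorem 5.3, with $\gamma=1$ and $M$ independent of $T$.

On $[0,\eta]$ we have $p(y)-p(y+\eta)\ge1/C$, so $h(r)^2\ge\eta/C$ for $r\ge\eta$. Combining this with $h(r)^2\ge r^2/5$ gives $h(r)^2\ge r\sqrt\eta/C$ on that range. Therefore
$$\Lambda^*(T)\le\max\{T\eta,\ C\eta^{-1/2}\}\le CT^{3/8}.$$

At $r=T^{-1/2}$, bound $p_r$ below by its wide component. This gives $I_r\le C(1+\eta^2/r^3)\le C$, and so $\Lambda(T)\ge\sqrt T/C$. Under LWE, efficient policies thus have the same exponent as least squares for this noise, while exact TS has exponent at most $3/8$.
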